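# Learning to Select-Rank for Users with Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

An item in a ranked list changes the user who reads it, and with that her response to every later item. We study how to select and order $K$ out of $N$ items for a user who moves among $s$ hidden states. Her dynamics are unknown and arbitrary, except that they are the same at every position. We assume no observability, separation or conditioning.

Our main tool shows that the value of every list is a linear combination of response probabilities on lists of length at most $s-1$. The coefficients have total size of order $K^{s-1}$, and this order is sharp. We use it to find an $\epsilon$-optimal list from $\tilde O(N^sK^{O(s)}/\epsilon^2)$ users, and we show that $N^sK^{\Omega(s)}/\epsilon^2$ users are needed for $s\ge3$. For fixed $K\ge s\ge2$, the minimax regret is $\tilde\Theta(\min\{T,\ N^{s/3}T^{2/3},\ N^{K/2}T^{1/2}\})$. The algorithm also handles personalized models and adaptive feeds. As a consequence, all stationary partially observable Markov decision processes with a fixed number of states can be learned in polynomial time.

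## 1 Introduction

A streaming service or an online store has about $N^K$ ways to fill $K$ slots from a catalogue of $N$ items. It can learn a good list only if the lists it has tried are informative about those it has not. Wang et al. (2024) obtained such a guarantee for personalized ranking, with regret $\tilde O(d\sqrt{NKT})$ over $T$ users with $d$ features. In their model, the response to an item depends on the user, the item and its position. The other displayed items play no role, a restriction that those authors point out.

In practice items interact. One video sates an interest, another awakens it, and a poor result makes the user stop reading. The usual way to describe such effects is a hidden user state that evolves along the list. Ranking then becomes a partially observable Markov decision process (POMDP).

The general theory of POMDPs offers two kinds of result. Without further assumptions, the known lower bounds are exponential in the horizon, which here is $K$. Polynomial upper bounds require the observations to reveal the state, and they degrade with a singular value that can be arbitrarily small. This leaves a basic question: *is a small number of hidden states enough, by itself, to make ranking learnable?*

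We show that it is. Our contributions are the following.

- **Short lists control long lists.** Suppose two $s$-state users have response probabilities within $\eta$ of each other on lists of length at most $2s-1$. Then their values on every list of length $K$ are within $O(K^{2s-1}\eta)$. The constant depends only on $s$ and the number of possible responses.
- **An algorithm with the optimal dependence on $N$.** It experiments with the top $2s-1$ slots only. It needs $\tilde O(N^sK^{4s-2}/\epsilon^2)$ users, against a lower bound of $\Omega(N^sK^{s-2}/\epsilon^2)$.
- **The minimax regret in $N$ and $T$.** In particular, two hidden states already rule out regret $\mathrm{poly}(N,K)\sqrt T$.
- **Learning POMDPs without observability.** For each fixed number of states, stationary POMDPs can be learned in time polynomial in the horizon, the numbers of actions and observations, and $1/\epsilon$.

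### 1.1 Related Works

Ranking bandits usually fix the form of the interaction between items. Examples are the cascade model (Kveton et al., 2015), models in which sorting by attractiveness is optimal (Lattimore et al., 2018), effects between adjacent items (Shidani et al., 2024) and position-aware logit choice (Chen et al., 2026). Qin and Zhang (2026) give optimal regret for general function classes when items do not interact. Radlinski et al. (2008) allow arbitrary hidden user types, but compete with a $(1-1/e)$ fraction of the optimum.

For POMDPs, Krishnamurthy et al. (2016) prove an exponential lower bound using a combination lock whose dynamics change with the step. Positive results assume that the emissions, or short windows of them, are well conditioned (Jin et al., 2020; Liu et al., 2022; Golowich et al., 2022). Kwon et al. (2023, 2024) avoid this assumption when the hidden variable stays fixed during an episode. They are the closest precedent for our upper bound. To our knowledge, no such bound was known when actions change the hidden state.

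It is classical that two $s$-state machines which agree *exactly* on words of length $2s-1$ agree on all words (Paz, 1971). The usual proof gives no control of errors. Our version is uniform over all machines. Related growth bounds for matrix products arise in the study of the joint spectral radius (Bochi, 2003; Epperlein and Wirth, 2025).

Our algorithm borrows from automata testing and learning (Chow, 1978; Angluin, 1987) and from color-coding (Alon et al., 1995). It builds barycentric spanners (Awerbuch and Kleinberg, 2008) one level at a time, as Liu and Moitra (2025) do with conditional queries. Our lower bounds combine locks with costly informative actions. Chen et al. (2023) use the latter device to obtain a $T^{2/3}$ lower bound for revealing POMDPs.

## 2 Problem Setup

There are $N\ge2$ items and $K\le N$ positions. Each displayed item receives a response in a finite set $\mathcal Y$ of size $m\ge2$. A *list* is a sequence of $K$ distinct items. A *feed* is a deterministic rule that picks each of $K$ distinct items after seeing the responses to the earlier ones. Every list is a feed. The platform's action set $\Pi$ is either all lists or all feeds.

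In round $t$, a user arrives with a context $X_t$, drawn i.i.d. The platform picks $\pi_t\in\Pi$ and observes the $K$ responses. Writing $r(x,\pi)$ for the expected reward, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{\pi\in\Pi}r(X_t,\pi)-r(X_t,\pi_t)\Big).$$

### 2.1 Hidden-State User Model

A *letter* is a pair $a=(j,y)$ of an item and a response. A *word* is a sequence of letters, and it is *simple* if its items are distinct.

An *$s$-state user* $M$ consists of a probability row vector $\mu\in\mathbb R^s$ and nonnegative $s\times s$ matrices $M_{(j,y)}$ such that $\sum_yM_{(j,y)}$ is row-stochastic for each $j$. The initial state has law $\mu$. On seeing item $j$ in state $i$, the user responds $y$ and moves to state $i'$ with probability $M_{(j,y)}(i,i')$. For a word $w=a_1\cdots a_k$, put
$$M_w=M_{a_1}\cdots M_{a_k},\qquad P_M(w)=\mu M_w\mathbf 1 .$$
Thus $P_M(w)$ is the probability of the responses in $w$ when its items head the list.

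**Assumption 2.1.** A user with context $x$ is an $s$-state user $f^\star(x)$. The number $s$ is known, and one of the following holds.

- *Context-free case.* The map $f^\star$ is constant and otherwise arbitrary. We set $\mathcal L=1$.
- *Personalized case.* The map $f^\star$ lies in a known finite class $\mathcal F$ of maps from contexts to $s$-state users. We set $\mathcal L=\log(2|\mathcal F|)$.

**Remark 2.2.** Position acts through the hidden state and through the reward, but the matrices do not depend on it. The model therefore does not contain every generalized linear model of Wang et al. (2024). Some restriction of this kind is necessary: with position-dependent matrices, two states can implement a lock that only one list opens.

### 2.2 Rewards and Examples

The reward is a known function $\varphi$ from words of length $K$ to $[0,1]$. It need not be additive or monotone. Write $w\sim\pi$ if the items of $w$ are those that $\pi$ picks given the responses in $w$. Then
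$$r_M(\pi)=\sum_{w\sim\pi}\varphi(w)P_M(w),\qquad r(x,\pi)=r_{f^\star(x)}(\pi).$$

**Example 2.3 (Watchtime with fatigue).** The user starts fresh and stays so after each item with probability $\lambda$. Once tired, she remains tired. The mean response to item $j$ at position $k$ is then $\beta_j+\alpha_j\lambda^{k-1}$, an item-specific position effect. Items may also tire or refresh her at different rates.

**Example 2.4 (Clicks with silent abandonment).** The two states "reading" and "gone" give the cascade model, the dynamic Bayesian network model (Chapelle and Zhang, 2009) and item-specific continuation probabilities (Kempe and Mahdian, 2008).

**Example 2.5 (Diverse rankings).** The state is one of $s$ unobserved intents, and the reward is the indicator of at least one click. A good list must cover several intents.

## 3 Short-Probe Ranking: A Learning-to-Rank Algorithm

Let $\ell=\min\{K,2s-1\}$. The algorithm learns the response probabilities on the top $\ell$ slots, fits a user to them, and optimizes for the fitted user. Trying every assignment of these slots would cost about $N^\ell$ experiments. We reduce the exponent to $s$ by keeping only a few representative prefixes at each depth.

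### 3.1 Constructing the Probes

Fix a family $\mathcal C$ of surjective colorings $\chi:[N]\to[\ell]$ with the following property: for any distinct items $j_1,\dots,j_\ell$, some $\chi\in\mathcal C$ has $\chi(j_k)=k$ for all $k$. A random coloring works for a given sequence with probability $\ell^{-\ell}$. By a union bound, we may take $|\mathcal C|\le\lceil\ell^{\ell+1}\log N\rceil$. A letter has the color of its item.

Fix $\chi$ and a context $x$, and let $\mathcal B_0(x)$ contain only the empty word. For $k=1,\dots,\ell$, define:

- the *candidates* $\mathcal G_k(x)=\{pa:\ p\in\mathcal B_{k-1}(x),\ a\text{ a letter of color }k\}$;
- the *tests* $\mathcal Q_k$, which are the words of length $0,\dots,s-1$ whose colors increase strictly and exceed $k$;
- the *probes* $\mathcal W_k(x)=\{gq:\ g\in\mathcal G_k(x),\ q\in\mathcal Q_k\}$.

The algorithm will choose $\mathcal B_k(x)\subseteq\mathcal G_k(x)$ of size at most $s$. So there are at most $W=s^2(mN)^s$ probes in $\mathcal W_k(x)$, and each is a simple word of length at most $\ell$.

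To *run* a probe $w$, put its items at the top of the list and fill the other slots arbitrarily. Record $Z=1$ if the top responses match $w$, and $Z=0$ otherwise. Then $Z$ has mean $P_{f^\star(x)}(w)$.

### 3.2 Fitting and Ranking

In the personalized case, probes are drawn uniformly, and *fitting* means minimizing $\sum_t(Z_t-P_{f(X_t)}(w_t))^2$ over $f\in\mathcal F$. In the context-free case, probes are run in cyclic order. There, fitting means choosing an $s$-state user whose largest deviation from the empirical probe frequencies is smallest.

**Algorithm 1 (Short-Probe Ranking).** Given a budget $T_0$, set $G=\ell|\mathcal C|$ and $n_0=\lfloor T_0/G\rfloor$.

1. For each $\chi\in\mathcal C$ and $k=1,\dots,\ell$, carry out one *stage*:
   - For $n_0$ rounds, run a probe $w_t\in\mathcal W_k(X_t)$.
   - Fit a stage model to these rounds. Let $(\tilde\mu,\tilde M)$ be its user at context $x$.
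   - Let $\mathcal B_k(x)$ index a barycentric spanner of $\{\tilde\mu\tilde M_g:g\in\mathcal G_k(x)\}$ (Lemma C.2).
2. Fit a final model $\hat f$ to the data of all $G$ stages.
3. In every remaining round, play a maximizer of $r_{\hat f(X_t)}$ over $\Pi$.

Ties are broken by a fixed rule. The sets $\mathcal B_k(x)$ need to be computed only at contexts that occur.

## 4 Main Results on Regret and Sample Complexity

**Theorem 4.1 (Upper bounds).** There is an absolute constant $C$ such that the following holds under Assumption 2.1. Let
$$\Xi=(sm)^{Cs}\,K^{4s-2}\,N^s\,\mathcal L\log^2N .$$
If $T_0\ge\Xi$ and $X$ is a fresh context, then
$$\mathbb E\max_{\pi\in\Pi}\big(r_{\hat f(X)}(\pi)-r(X,\pi)\big)^2\le \Xi/T_0 .\tag{1}$$
With $T_0=\lceil\Xi^{1/3}T^{2/3}\rceil$, Algorithm 1 has $R_T\le4\,\Xi^{1/3}T^{2/3}$.

In the context-free case, Markov's inequality shows that $\lceil16\,\Xi/\epsilon^2\rceil$ rounds yield an $\epsilon$-optimal action with probability at least $3/4$. No quantity in these bounds depends on the matrices of the user.

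**Theorem 4.2 (Lower bounds).** Consider the context-free case with lists, responses in $\{0,1\}$ and $2\le s\le K$.

(a) Suppose $b=\lfloor N/K\rfloor\ge2$. There is an additive reward such that every algorithm has, for some $s$-state user,
$$R_T\ge\frac1{16K^{4/3}}\min\big\{T,\ b^{s/3}T^{2/3},\ b^{K/2}T^{1/2}\big\}.$$

(b) Suppose $N\ge8K$ and $\epsilon\le2^{-s-2}$, and let the reward be the last response. If an algorithm uses $T_0$ rounds and returns an $\epsilon$-optimal list with probability at least $3/4$ for every $s$-state user, then
$$T_0\ge(8s)^{-2s}\,N^sK^{s-2}/\epsilon^2 .$$

Treating each list as an arm gives regret $O(\sqrt{N^KT})$ (Audibert and Bubeck, 2009). Together with the two theorems, this determines the minimax rate.

**Corollary 4.3.** In the setting of Theorem 4.2, with $N\ge2K$, the minimax regret for the worst known reward is
$$\min\{T,\ N^{s/3}T^{2/3},\ N^{K/2}T^{1/2}\},$$
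up to a factor $\log^{2/3}N$ and factors depending only on $K$.

Take $s=2$, $N=2K$ and $T=2^K$ in Theorem 4.2(a). This shows that regret $\mathrm{poly}(N,K)\,T^{c}$ is impossible for every $c<2/3$.

If items may be repeated, our model is a general stationary POMDP with $s$ states, $N$ actions, $m$ observations and horizon $K$. Feeds become history-dependent policies.

**Corollary 4.4 (POMDPs).**

(a) For every such POMDP, $(smK)^{O(s)}N^s\log^2(N)/\epsilon^2$ episodes suffice to find an $\epsilon$-optimal policy with probability at least $3/4$.

(b) Suppose the reward is $\sum_k\varphi_k(j_k,y_k)$ with $\varphi_k\in[0,1/K]$. For each fixed $s$, an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ in time $\mathrm{poly}(N,m,K,1/\epsilon,\log(1/\delta))$.

Two gaps remain. The exponents of $K$ in Theorems 4.1 and 4.2(b) differ. Also, when repetitions are forbidden, we do not claim that fitting and optimization take polynomial time.

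### 4.1 Proof sketch of Theorem 4.1

The proof has three steps: (i) short words control all values; (ii) probes control all short words; (iii) probes are estimated accurately. Complete proofs are in Appendix A.

Step (i) is the main one. Let
$$\Lambda_n=(15\,m\,n^3K)^{n-1}.$$

**Theorem 4.5 (Short-list representation).** Let $M$ be an $n$-state user and $\pi$ a feed. Let $\psi$ map words of length $K$ to $[-1,1]$. There are coefficients $c_w$, indexed by the simple words of length at most $n-1$, such that
$$\sum_{w\sim\pi}\psi(w)M_w\mathbf 1=\sum_{|w|\le n-1}c_wM_w\mathbf 1,\qquad \sum_w|c_w|\le\Lambda_n .$$

Shortening a word one letter at a time would lose a factor exponential in $K$. We avoid this by using two norms. The transitions are nonexpansive in the sup norm. They may expand the norm generated by short words, but only by a bounded factor. We measure a value vector by its sup-norm distances to the principal subspaces of the second norm. These $n$ distances obey a triangular recursion with ones on the diagonal, so they grow polynomially.

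**Remark 4.6 (Sharpness).** Let $2\le n\le K$ and let all items act alike. In state $i<n$, the user does not click and advances to $i+1$ with probability $1/K$. In state $n$, she stays and clicks with probability $1/K$. States 1 and 2 agree on words of length at most $n-2$, and differ by at most $K^{-(n-1)}$ on words of length $n-1$. Their probabilities of a click within $K$ steps differ by $\Pr(\mathrm{Bin}(K,1/K)=n-1)$. So length $n-1$ is needed, and $\sum|c_w|\ge e^{-1}\binom K{n-1}$.

**Corollary 4.7.** For any $s$-state users $M,M'$ and any feed $\pi$,
$$|r_M(\pi)-r_{M'}(\pi)|\le\Lambda_{2s}\max_{w\text{ simple},\ |w|\le\ell}|P_M(w)-P_{M'}(w)| .$$

*Proof.* If $K\ge2s-1$, apply Theorem 4.5 to the matrices $\mathrm{diag}(M_a,M'_a)$ with $\psi=\varphi$. Then multiply on the left by $(\mu,-\mu')$. Otherwise $\ell=K$, and the sum defining $r_M(\pi)$ has only $m^K\le\Lambda_{2s}$ terms. ∎

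For steps (ii) and (iii), let $\eta(x)$ be the largest error $|P_{f(x)}(w)-P_{f^\star(x)}(w)|$ on any probe. The maximum is over all stages, over the probes $w$ of that stage at context $x$, and over $f$ equal to that stage's model or to $\hat f$.

**Proposition 4.8.** Let $\Gamma=9\ell(2s^{5/2})^\ell$. For every context $x$ and every simple word $w$ of length at most $\ell$,
$$|P_{\hat f(x)}(w)-P_{f^\star(x)}(w)|\le\Gamma\,\eta(x).$$

**Lemma 4.9.** Suppose $n_0\ge W$. In the personalized case, $\mathbb E\,\eta(X)^2\le3(G+1)W\log|\mathcal F|/n_0$. In the context-free case, $\mathbb E\,\eta^2\le4W(1+\log(2GW))/n_0$.

## References

- Alon, N., Yuster, R., Zwick, U. (1995). Color-coding. *J. ACM*.
- Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Inform. Comput.*
- Arnoldi, W. E. (1951). The principle of minimized iterations in the solution of the matrix eigenvalue problem. *Quart. Appl. Math.*
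- Audibert, J.-Y., Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Bochi, J. (2003). Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.*
- Chapelle, O., Zhang, Y. (2009). A dynamic Bayesian network click model for web search ranking. *WWW*.
- Chen, F., Wang, H., Xiong, C., Mei, S., Bai, Y. (2023). Lower bounds for learning in revealing POMDPs. *ICML*.
- Chen, X., Dai, S., Lyu, J., Zhou, Y. (2026). Learning in position-aware multinomial logit bandits. arXiv:2605.17238.
- Chow, T. S. (1978). Testing software design modeled by finite-state machines. *IEEE Trans. Softw. Eng.*
- Epperlein, J., Wirth, F. (2025). The joint spectral radius is pointwise Hölder continuous. *Linear Algebra Appl.*
- Even-Dar, E., Kakade, S., Mansour, Y. (2005). Planning in POMDPs using multiplicity automata. *UAI*.
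- Golowich, N., Moitra, A., Rohatgi, D. (2022). Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*.
- Jin, C., Kakade, S., Krishnamurthy, A., Liu, Q. (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*.
- Kempe, D., Mahdian, M. (2008). A cascade model for externalities in sponsored search. *WINE*.
- Krishnamurthy, A., Agarwal, A., Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Kveton, B., Szepesvári, C., Wen, Z., Ashkan, A. (2015). Cascading bandits. *ICML*.
- Kwon, J., Efroni, Y., Caramanis, C., Mannor, S. (2023). Reward-mixing MDPs with few latent contexts are learnable. *ICML*.
- Kwon, J., Mannor, S., Caramanis, C., Efroni, Y. (2024). RL in latent MDPs is tractable. *NeurIPS*.
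- Lattimore, T., Kveton, B., Li, S., Szepesvári, C. (2018). TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*.
- Liu, A., Moitra, A. (2025). Model stealing for any low-rank language model. *STOC*.
- Liu, Q., Chung, A., Szepesvári, C., Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.
- Qin, H., Zhang, C. (2026). Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- Radlinski, F., Kleinberg, R., Joachims, T. (2008). Learning diverse rankings with multi-armed bandits. *ICML*.
- Shidani, A., Deligiannidis, G., Doucet, A. (2024). Ranking in generalized linear bandits. arXiv:2207.00109.
- Wang, J., Dong, P., Jin, Y., Zhan, R., Zhou, Z. (2024). Adaptively learning to select-rank in online platforms. *ICML*. arXiv:2406.05017.

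## A Omitted Proofs

We write $\operatorname{aconv}S$ for the set of linear combinations of elements of $S$ whose coefficients have absolute sum at most one. Let $\gamma_n=1/(2n^{3/2})$.

### A.1 Deleting letters from a word

**Lemma A.1.** Let $A_1,\dots,A_k$ be $n\times n$ matrices that are nonexpansive in the sup norm. Let $v\in\mathbb R^n$ and $\gamma=\gamma_n$. For $I\subseteq[k]$, let $A_I$ be the product of the $A_i$ with $i\in I$, in their original order. Then
$$\gamma^kA_1\cdots A_kv\in\operatorname{aconv}\{\gamma^{|I|}A_Iv:\ |I|\le n-1\}.$$

*Proof.* The claim is trivial for $k<n$. For $k>n$, apply the case $k=n$ to the last $n$ factors and use induction on $k$. So assume $k=n$.

Put $B_i=\gamma A_{n+1-i}$. Its Euclidean operator norm is at most $\gamma\sqrt n=\beta$, where $\beta=1/(2n)$. We run the iteration of Arnoldi (1951) with a different matrix at each step. Let $v_0=v$, and let $v_i$ be the component of $B_iv_{i-1}$ orthogonal to $v_0,\dots,v_{i-1}$:
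$$v_i=B_iv_{i-1}-\sum_{j<i}h_{ij}v_j ,$$
with $h_{ij}=0$ if $v_j=0$. Then $\|v_i\|_2\le\beta\|v_{i-1}\|_2$. For $v_j\neq0$, it follows that
$$|h_{ij}|\le\beta\|v_{i-1}\|_2/\|v_j\|_2\le\beta^{i-j}.$$
One of the $n+1$ orthogonal vectors $v_0,\dots,v_n$ is zero, and so $v_n=0$.

Expanding the recursion writes $v_i$ as a combination of ordered subproducts of $B_i\cdots B_1$ applied to $v$. The full product has coefficient one. The sum $L_i$ of the absolute coefficients satisfies
$$L_0=1,\qquad L_i\le L_{i-1}+\sum_{j<i}\beta^{i-j}L_j .$$
By induction $L_i\le(1-\beta)^{-i}$, so $L_n\le2$. Since $v_n=0$, the full product is a combination of proper subproducts with absolute coefficient sum at most one. ∎

### A.2 Proof of Theorem 4.5

**The norms.** Fix $\varepsilon>0$ and put $\gamma=\gamma_n$. For $J\subseteq[N]$, define
$$C_J=\operatorname{aconv}\Big(\{\gamma^{|w|}M_w\mathbf 1:\ w\text{ simple, with items in }J\}\cup[-\varepsilon,\varepsilon]^n\Big).$$
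Let $\|\cdot\|_J$ be the norm with unit ball $C_J$. These bodies contain $\mathbf 1$ and increase with $J$. For $j\in J$ and every $y$, checking the generators gives
$$\|M_{(j,y)}z\|_J\le\gamma^{-1}\|z\|_{J\setminus\{j\}} .\tag{2}$$
Since the matrices are nonnegative and $\sum_yM_{(j,y)}$ is stochastic, any vectors $b_y$ satisfy
$$\Big\|\sum_yM_{(j,y)}b_y\Big\|_\infty\le\max_y\|b_y\|_\infty .\tag{3}$$

**The distances.** By Lemma C.1, choose ellipsoids with $n^{-1/2}E_J\subseteq C_J\subseteq E_J$. Let $\tau_1(J)\ge\dots\ge\tau_n(J)>0$ be the semi-axes of $E_J$, with orthonormal directions $u_1(J),\dots,u_n(J)$. For $1\le i\le n+1$, put $F_i(J)=\operatorname{span}\{u_h(J):h<i\}$. For $i\le n$, put
$$\sigma_i(J)=\max_{J'\subseteq J}\tau_i(J'),\qquad d_i^J(z)=\frac{\operatorname{dist}_\infty(z,F_i(J))}{\sigma_i(J)} .$$
Each $d_i^J$ is a seminorm, and $\sigma_i(J)$ increases with $J$. If $J'\subseteq J$, then $E_{J'}\subseteq\sqrt nE_J$. The Courant–Fischer theorem therefore gives $\tau_i(J)\le\sigma_i(J)\le\sqrt n\,\tau_i(J)$.

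Every point of $E_J$ lies within Euclidean distance $\tau_i(J)$ of $F_i(J)$. Hence
$$d_i^J(z)\le\|z\|_J .\tag{4}$$
Conversely, $u_h(J)$ is orthogonal to $F_h(J)$, so
$$|\langle z,u_h(J)\rangle|\le\sqrt n\operatorname{dist}_\infty(z,F_h(J))\le n\,\tau_h(J)\,d_h^J(z).$$
For $z\in F_i(J)$ and $i\le n+1$, this yields
$$\|z\|_J\le\sqrt n\sum_{h<i}\frac{|\langle z,u_h(J)\rangle|}{\tau_h(J)}\le n^{3/2}\sum_{h<i}d_h^J(z).\tag{5}$$

**The recursion.** Call $V$ a *$(J,k)$-value* if $V=\sum_{w\sim\pi}\psi(w)M_w\mathbf 1$ for some $|\psi|\le1$ and some feed $\pi$ of length $k$ that uses only items in $J$. Let $D_i(k)$ be the supremum of $d_i^J(V)$ over all $J$ and all $(J,k)$-values. A $(J,0)$-value is $c\mathbf 1$ with $|c|\le1$, so $D_i(0)\le1$ by (4).

Let $V$ be a $(J,k)$-value with $k\ge1$. Let $j$ be its first item and $J'=J\setminus\{j\}$. Then $V=\sum_yM_{(j,y)}V_y$, where each $V_y$ is a $(J',k-1)$-value. Fix $i$ and write $V_y=a_y+b_y$, where $a_y$ is a point of $F_i(J')$ nearest to $V_y$ in the sup norm.

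We have $\|b_y\|_\infty\le\sigma_i(J')D_i(k-1)$. Using (3) and $\sigma_i(J')\le\sigma_i(J)$,
$$d_i^J\Big(\sum_yM_{(j,y)}b_y\Big)\le D_i(k-1).$$

For $h<i$, the inclusion $F_h(J')\subseteq F_i(J')$ gives $\|b_y\|_\infty\le\operatorname{dist}_\infty(V_y,F_h(J'))$. Thus $d_h^{J'}(a_y)\le2d_h^{J'}(V_y)\le2D_h(k-1)$. Applying (4), (2) and (5) in turn,
$$d_i^J\Big(\sum_yM_{(j,y)}a_y\Big)\le\frac m\gamma\max_y\|a_y\|_{J'}\le4mn^3\sum_{h<i}D_h(k-1).$$
Adding the two bounds gives
$$D_i(k)\le D_i(k-1)+4mn^3\sum_{h<i}D_h(k-1).\tag{6}$$

**Conclusion.** Let $S_i=\sum_{h\le i}\max_{k\le K}D_h(k)$. Summing (6) over $k$ gives
$$S_1\le1,\qquad S_i\le1+(1+4mn^3K)S_{i-1}.$$
Hence $S_n\le(2+4mn^3K)^{n-1}\le(5mn^3K)^{n-1}$. Now use (5) with $i=n+1$, and the inequality $n^{3/2}\le3^{n-1}$. Every $([N],K)$-value $V$ satisfies $\|V\|_{[N]}\le\Lambda_n$.

This holds for all $\varepsilon>0$, so $V\in\Lambda_n\operatorname{aconv}\{\gamma^{|w|}M_w\mathbf 1:w\text{ simple}\}$. By Lemma A.1, the generators with $|w|\ge n$ can be dropped, because subwords of simple words are simple. Since $\gamma\le1$, the theorem follows. ∎

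### A.3 Proof of Proposition 4.8

Fix $x$ and omit it from the notation. The empty word has probability one under every user, so let $w=a_1\cdots a_L$ be simple with $1\le L\le\ell$. Choose $\chi\in\mathcal C$ under which $a_k$ has color $k$ for all $k\le L$. Put $q_k=a_{k+1}\cdots a_L$ and $\gamma=\gamma_s$.

For $g\in\mathcal G_k$, let $c(g,p)\in[-1,1]$ be its spanner coefficients in the stage model, indexed by $p\in\mathcal B_k$. For $M\in\{f^\star,\hat f\}$ with initial law $\mu$, put
$$e_g=\mu M_g-\sum_{p\in\mathcal B_k}c(g,p)\,\mu M_p .$$
For $q\in\mathcal Q_k$,
$$e_gM_q\mathbf 1=P_M(gq)-\sum_pc(g,p)P_M(pq).$$
The corresponding expression for the stage model is zero. That model is within $2\eta$ of $M$ on every probe of the stage. Hence $|e_gM_q\mathbf 1|\le2(s+1)\eta\le4s\eta$.

Every subword of $q_k$ of length at most $s-1$ lies in $\mathcal Q_k$. Lemma A.1 therefore gives $|e_gM_{q_k}\mathbf 1|\le4s\gamma^{-\ell}\eta$.

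Let $\delta_k=\max_{p\in\mathcal B_k}|P_{\hat f}(pq_k)-P_{f^\star}(pq_k)|$. The words in $\mathcal B_L$ are probes, so $\delta_L\le\eta$. For $p\in\mathcal B_{k-1}$, apply the preceding bound with $g=pa_k$ to both users. This gives
$$\delta_{k-1}\le s\,\delta_k+8s\gamma^{-\ell}\eta .$$
It follows that $|P_{\hat f}(w)-P_{f^\star}(w)|=\delta_0\le9\ell(s/\gamma)^\ell\eta=\Gamma\eta$. ∎

### A.4 Proof of Lemma 4.9

*Personalized case.* The probe sets of a stage are determined by earlier stages. For a fixed $f$, put $\Delta_t(f)=P_{f(X_t)}(w_t)-P_{f^\star(X_t)}(w_t)$. In a stage with probe sets $\mathcal W(x)$,
$$\mathbb E_{t-1}\Delta_t(f)^2\ge W^{-1}\,\mathbb E_X\max_{w\in\mathcal W(X)}\big(P_{f(X)}(w)-P_{f^\star(X)}(w)\big)^2 .$$
Apply Lemma C.3 to each of the $G$ stage fits and to the final fit. Bounding the maximum over stages and fits by their sum gives the claim.

*Context-free case.* Each probe is run at least $n_0/(2W)$ times. Let $\zeta$ be the largest error among the at most $GW$ empirical frequencies. Hoeffding's inequality, applied conditionally on earlier stages, gives
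$$\Pr(\zeta^2>t)\le2GWe^{-n_0t/W}.$$
Thus $\mathbb E\zeta^2\le W(1+\log(2GW))/n_0$. The true user is a candidate in every fit, so $\eta\le2\zeta$. ∎

### A.5 Proof of Theorem 4.1

We have $G\le(2s)^{O(s)}\log N$, $\Gamma\le(2s)^{O(s)}$ and $\Lambda_{2s}^2\le(sm)^{O(s)}K^{4s-2}$. For large $C$, the condition $T_0\ge\Xi$ ensures $n_0\ge\max\{W,T_0/(2G)\}$. By Corollary 4.7 and Proposition 4.8, the left side of (1) is at most $\Lambda_{2s}^2\Gamma^2\,\mathbb E\,\eta(X)^2$. Lemma 4.9 now gives (1).

If $T<\Xi$, the regret bound follows from $R_T\le T$, however the platform plays. Otherwise $T_0\ge\Xi$. Each round after exploration loses at most twice the uniform error in (1). Hence
$$R_T\le T_0+2T\sqrt{\Xi/T_0}\le4\,\Xi^{1/3}T^{2/3}.\qquad∎$$

### A.6 Proof of Theorem 4.2

Let $\mathbb P_0$ be the law of the interaction when all responses are fair coins. This is itself an $s$-state user. We use the bound $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$ for $0\le\Delta\le\frac14$.

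**Part (a).** Fix disjoint sets $I_1,\dots,I_K$ of $b$ items each, and let
$$\varphi=\frac1K\sum_{k=1}^Ky_k\mathbf 1\{j_k\in I_k\}.$$
Call a list *aligned* if $j_k\in I_k$ for all $k$.

Draw an aligned list $z$ uniformly. User $z$ starts in state 1 and behaves as follows.

- In state $i<s$, item $z_i$ moves her to state $i+1$.
- In state $s$, the items $z_s,\dots,z_{K-1}$ keep her there.
- In all other cases she moves to state 1.
- She clicks with probability $\frac12+\Delta$ on seeing $z_K$ in state $s$, and with probability $\frac12$ otherwise.

The list $z$ is optimal for her, and every other list loses at least $\Delta/K$.

A list is *informative* if it shows $z_K$ in state $s$. An informative list contains $s$ consecutive items that all occur in $z$. So a fixed list is informative with probability at most $Kb^{-s}$ over the choice of $z$. An aligned list is informative only if it equals $z$, which has probability $b^{-K}$.

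Let $R$ be the worst-case regret of the algorithm. Under $\mathbb P_0$, each misaligned list loses at least $1/(2K)$. So at most $2KR$ of them are played in expectation. By the chain rule,
$$\mathbb E_z\,\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le4\Delta^2\big(2K^2Rb^{-s}+Tb^{-K}\big).$$
Choose
$$\Delta=\tfrac14\min\Big\{1,\ \sqrt{b^K/T},\ \sqrt{b^s/(2K^2R)}\Big\},$$
so that the average divergence is at most $\frac12$. Under $\mathbb P_0$, the list $z$ is played on average at most $Tb^{-K}\le T/4$ times. By Pinsker's and Jensen's inequalities, the average under $\mathbb P_z$ is at most $3T/4$. Hence $R\ge\Delta T/(4K)$.

According to which term attains the minimum, $R$ is at least $T/(16K)$, $\sqrt{b^KT}/(16K)$ or $b^{s/3}T^{2/3}/(8K^{4/3})$.

**Part (b).** Let $u=\lfloor(K-1)/(s-1)\rfloor\ge K/(2s)$. Draw uniformly disjoint sets $Z_1,\dots,Z_{s-1}$ of $u$ items each, and one further item $z$. Let $Z=\bigcup_iZ_i$. The user starts in state 1 and behaves as follows.

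- In state $i<s$, an item of $Z_i$ advances her to $i+1$ with probability $1/u$, and otherwise leaves her in place.
- In state $i>1$, an item of $Z_{i-1}$ leaves her in place.
- In all other cases she moves to state 1.
- She clicks with probability $\frac12+\Delta$ on seeing $z$ in state $s$, where $\Delta=2^s\epsilon$. Her other responses are independent fair coins.

A list ending in $Z_1,\dots,Z_{s-1},z$ passes each block with probability at least $\frac12$. Its value is therefore at least $\frac12+2\epsilon$, and every $\epsilon$-optimal list ends in $z$. Under $\mathbb P_0$, the output ends in $z$ with average probability $1/N\le\frac14$. By Pinsker's and Jensen's inequalities, the average divergence from $\mathbb P_0$ must be at least $\frac12$.

Fix a list, and let $\rho$ be the probability that it shows $z$ in state $s$. One round with this list contributes divergence at most $4\Delta^2\rho^2$. Suppose the maximal run of items of $Z$ just before $z$ has length $l$. The run starts in state 1 and must contain $s-1$ advances, so
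$$\rho\le\binom l{s-1}u^{-(s-1)}.$$
The probability that $z$ is listed with such a run before it is at most $(K/N)^{l+1}$. Since $N\ge8K$,
$$\mathbb E\rho^2\le u^{-2(s-1)}\frac KN\sum_{l\ge s-1}\Big(\frac{4K}N\Big)^l\le\frac{2K}N\Big(\frac{16s^2}{KN}\Big)^{s-1}.$$
Under $\mathbb P_0$, the lists played are independent of the hidden items. The chain rule gives
$$\frac12\le4\Delta^2\,T_0\,\frac{2K}N\Big(\frac{16s^2}{KN}\Big)^{s-1}.$$
Substituting $\Delta=2^s\epsilon$ proves the claim. ∎

## B Proofs for Stationary POMDPs

**Proof of Corollary 4.4(a).** Replace each action by $K$ identical items. Feeds on these $NK$ items realize exactly the deterministic policies of the POMDP. Theorem 4.1 gives the claim. ∎

The same replacement shows that Corollary 4.7 holds for POMDPs, with the maximum taken over all words of length at most $\ell$.

**Proof of Corollary 4.4(b).** Constants in $O_s(\cdot)$ depend only on $s$. Let $M$ be the true model. By playing every action sequence of length $\ell$, obtain estimates $\hat P(w)$ within $\eta$ of $P_M(w)$ for all words of length $\ell$. This succeeds with probability at least $1-\delta$ after $\mathrm{poly}(N,m,1/\eta,\log(1/\delta))$ episodes.

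*Guessing.* For $0\le k\le\ell$, let $\mathcal B_k$ index a barycentric spanner of the rows $x_p=\mu M_p$ with $|p|=k$. Let $\mathcal D_k$ index one of the columns $v_q=M_q\mathbf 1$ with $|q|=\ell-k$. Enumerate all choices of these words, together with nonnegative grid approximations $\tilde x_p$ and $\tilde v_q$. We require $\|\tilde x_p\|_1\le1$ and $\|\tilde v_q\|_\infty\le1$, and that $\mu'=\tilde x_\emptyset$ is a probability vector. There are $(Nm/\eta)^{O_s(1)}$ guesses. One of them has the correct words and satisfies $\|\tilde x_p-x_p\|_1\le\eta$ and $\|\tilde v_q-v_q\|_\infty\le\eta$.

*Fitting.* For each guess, solve a linear program for valid user matrices $M'_a$ and coefficients $c(p,a,p')\in[-1,1]$. For all $k\in[\ell]$, $p\in\mathcal B_{k-1}$, $q\in\mathcal D_k$ and letters $a$, require
$$\Big\|\tilde x_pM'_a-\sum_{p'\in\mathcal B_k}c(p,a,p')\tilde x_{p'}\Big\|_1\le(s+1)\eta,\qquad|\tilde x_pM'_a\tilde v_q-\hat P(paq)|\le3\eta .$$
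For the correct guess, the true matrices are feasible.

Take any solution for that guess. By induction on $k$, the first constraint shows that $\mu'M'_{a_1\cdots a_k}$ is within $O_s(\eta)$ of a combination of $\{x_p:p\in\mathcal B_k\}$ with absolute coefficient sum at most $s^k$. The second constraint gives $|x_p(M'_a-M_a)v_q|\le6\eta$. For $w=a_1\cdots a_\ell$, consider the telescoping sum
$$P_{M'}(w)-P_M(w)=(\mu'-\mu)M_w\mathbf 1+\sum_{k=1}^\ell\mu'M'_{a_1\cdots a_{k-1}}(M'_{a_k}-M_{a_k})M_{a_{k+1}\cdots a_\ell}\mathbf 1 .$$
Expanding each prefix over $\mathcal B_{k-1}$ and each suffix over $\mathcal D_k$ shows that every term is $O_s(\eta)$.

Among all solutions found, keep the one that minimizes $\max_w|P_{M'}(w)-\hat P(w)|$. It is within $O_s(\eta)$ of $M$ on words of length $\ell$. Summing over responses, it is within $O_s(m^\ell\eta)$ on shorter words. Take $\eta=c_s\epsilon/(m^\ell\Lambda_{2s})$ with $c_s$ small. By Corollary 4.7, every policy value is then accurate to $\epsilon/4$.

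*Planning.* We use a standard discretization; compare Even-Dar et al. (2005). Work backwards from step $K$. The value vectors at step $k$ have the form
$$\sum_yM'_{(j,y)}\big(\varphi_k(j,y)\mathbf 1+V_y\big)\in[0,1]^s,$$
where the $V_y$ are value vectors at step $k+1$. For each $j$, build these sums one response at a time. After each addition, keep one partial sum, with the choices that produce it, in each grid cell of side $\epsilon/(2mK)$. By (3), the total loss is at most $\epsilon/2$. The number of cells is $(mK/\epsilon)^{O_s(1)}$, so the running time is polynomial. The best retained policy is $\epsilon$-optimal for $M$. ∎

## C Supporting Lemmas

**Lemma C.1 (John, 1948).** For every origin-symmetric convex body $C\subset\mathbb R^n$, there is an origin-centered ellipsoid $E$ with $n^{-1/2}E\subseteq C\subseteq E$.

**Lemma C.2 (Awerbuch and Kleinberg, 2008).** Every finite subset of $\mathbb R^s$ contains a *barycentric spanner*. This is a basis of its span in which every member of the set has all coordinates in $[-1,1]$.

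*Proof.* Take a basis of maximal volume and apply Cramer's rule. ∎

**Lemma C.3 (Least squares).** Let $\hat f$ be the least-squares fit over $\mathcal F$ on a fixed set of probing rounds. With $\Delta_t$ as in Appendix A.4, put $Q(f)=\sum_t\mathbb E_{t-1}\Delta_t(f)^2$, summed over those rounds. Then $\mathbb E\,Q(\hat f)\le3\log|\mathcal F|$.

*Proof.* This is a standard argument. Let $U_t(f)$ be the squared loss of $f$ in round $t$ minus that of $f^\star$. Since $Z_t\in[0,1]$ and $|\Delta_t(f)|\le1$, Hoeffding's lemma gives
$$\mathbb E\big[e^{-U_t(f)}\mid\text{past},X_t,w_t\big]\le e^{-\Delta_t(f)^2/2}\le1-\Delta_t(f)^2/3 .$$
Hence $\mathbb E\exp\big(Q(f)/3-\sum_tU_t(f)\big)\le1$ for each $f$. Sum over $f$, use $\sum_tU_t(\hat f)\le0$, and apply Jensen's inequality. ∎
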